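# Which Causal Null Hypotheses Can Be Represented by Reparameterizing a Directed Acyclic Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural nested models escape the g-null paradox by reparameterizing a directed acyclic graph so that the null hypothesis sets certain variation-independent parameters to zero. We determine when this can be done. We consider arbitrary conjunctions of hypotheses of no total or controlled direct effect on a final outcome, with all conditional densities unknown and bounded away from zero and infinity. A family of such hypotheses is represented by one parameterization if and only if every pair is. For the complete graph, a finite combinatorial rule decides the question and extends the G-null theorem to every representable hypothesis. When the condition holds, we construct the parameterization. When it fails, no continuous parameterization works for finite variables, and none that is differentiable at independence, with invertible derivative, works in general.

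## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be the treatments and covariates of a longitudinal study, in temporal order, and let $Y$ be an outcome measured at the end. Let $G$ be a directed acyclic graph (DAG) that respects this order and in which $Y$ is a child of every $X_i$. The joint density is then

$$\Big\{\prod_{i=1}^n p_i(x_i\mid pa_i)\Big\}\,f(y\mid x).\tag{1}$$

Robins and Wasserman (1997), henceforth RW, showed that giving each factor of (1) its own parametric model can force the rejection of a true hypothesis of no treatment effect. This is now called the g-null paradox (McGrath, Young and Hernán, 2022). Their remedy is a change of coordinates. A structural nested model describes the law by variation-independent parameters, and the "g"-null hypothesis states that some of them vanish. We say that such a parameterization *represents* the hypothesis. The other parameters can then be modeled at will without disturbing the null.

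RW also found that the remedy has a paradox of its own when the question concerns a direct effect, and they proposed a second class of models for that case. Does every causal null hypothesis have a parameterization that represents it? Which hypotheses can share one?

We answer both questions for hypotheses stated through the G-computation formula. Theorem 1 gives a necessary and sufficient condition, which involves only two hypotheses at a time, and constructs the parameterization. Theorem 2 makes the condition combinatorial when $G$ is complete, as it is in RW's example. Theorem 3 reads it off the arrows of $G$, complete or not, when each hypothesis concerns a single effect.

Earlier constructions begin with one causal quantity or one graph. Robins (1999) treats direct effects, Wang et al. (2023) treat binary outcomes, Evans and Didelez (2024) build a parameterization around a chosen causal margin, and Evans and Richardson (2019) parameterize discrete nested Markov models. The closest negative result we know is that of Bergsma and Rudas (2002): a log-linear interaction taken in two different margins cannot appear twice in a smooth parameterization. Drton (2009) and Evans (2015) study related singularities. Our use of interactions at the independence law follows Evans (2018).

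### 1.1 An Example

In the trial studied by RW, $(X_1,X_2,X_3)=(A_0,L,A_1)$, where $A_0$ and $A_1$ are doses and $L$ indicates anemia. Consider four statements:

$$f(y\mid a_0,\ell,a_1)\ \text{ is free of } a_1,\tag{2}$$

$$\textstyle\sum_\ell f(y\mid a_0,\ell,a_1)\,p(\ell\mid a_0)\ \text{ is free of } a_0,\tag{3}$$

$$Y\ \text{ is independent of } A_0,\tag{4}$$

$$f(y\mid a_0,\ell,a_1)\ \text{ is free of } a_0.\tag{5}$$

Statement (3) denies a direct effect of $A_0$, and (4) denies a total effect. The "g"-null hypothesis is (2) with (3). The hypothesis of RW's naive test is (2) with (5).

Suppose all variables are binary. Under (2) and (5) we may write $pr[Y=1\mid a_0,\ell,a_1]=\beta_0+\beta_1\ell$ and $pr[L=1\mid a_0]=\gamma_0+\gamma_1a_0$. Then (3) reads $\beta_1\gamma_1=0$, which describes two crossing sheets. If one continuous parameterization represented both the naive and the "g"-null hypothesis, their intersection would be homeomorphic to a Euclidean space. So none does.

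We shall see that (3) and (4) are incompatible as well. Yet the conjunction of (2), (3) and (4) is just the "g"-null hypothesis, by the G-null theorem of Robins (1986). A third equation can therefore remove the singularity created by two others, and a general criterion must say when this happens.

## 2 THE NULL HYPOTHESES

### 2.1 The G-computation Formula

Densities are taken with respect to probability measures $\mu_1,\dots,\mu_n,\mu_Y$ on arbitrary sample spaces. Each measure has an event of probability strictly between 0 and 1, and on a finite space it charges every point. We can therefore fix bounded, nowhere zero functions $e_i(x_i)$ and $e_Y(y)$ of mean zero. For a set $B$ of indices, put $e_B=\prod_{i\in B}e_i$ and $B_{>i}=\{j\in B:j>i\}$.

The model $\mathcal P$ consists of all laws (1) whose factors are bounded away from zero and infinity. It carries the $L^\infty$ norms of the factors, and identities hold almost everywhere. Let $\mathcal Q$ be the set of possible $p=(p_1,\dots,p_n)$. We write $f=1+w$, where $w$ lies in the Banach space $W$ of bounded functions of $(x,y)$ with $\int w\,d\mu_Y=0$. The law whose factors all equal 1 is the *independence law*.

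For $M\subseteq\{1,\dots,n\}$, define

$$\Gamma_Mw=\int w\prod_{i\in M}p_i\,d\mu_i .$$

Then $\Gamma_Mf=1+\Gamma_Mw$ is the G-computation formula for the density of $Y$ when the variables in $M$ take their natural course and all others are held fixed. Holding an initial segment of the variables fixed is the same as conditioning on it. Conditions for a causal interpretation are given in RW; we do not need them.

For $s\notin M$, the *elementary null* $[s,M]$ states that $\Gamma_Mf$ is free of $x_s$. Statements (2)–(5) are $[3,\emptyset]$, $[1,\{2\}]$, $[1,\{2,3\}]$ and $[1,\emptyset]$.

### 2.2 Constraints and Regularity

Let $I_i$ denote integration over $x_i$ against $\mu_i$, and let

$$\Pi_B=\prod_{i\in B}(1-I_i)\prod_{i\notin B}I_i .$$

Every $w$ is the sum of its *interactions* $w_B=\Pi_Bw$. The space $W_B=\Pi_BW$ is nonzero, since it contains $e_Be_Y$. For disjoint $B$ and $M$, put

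$$T_{B,M}\,w=\Pi_B\Gamma_Mw=\Pi_B\Big(w\prod_{i\in M}p_i\Big).\tag{6}$$

This operator is a polynomial in $p$, and it equals $\Pi_B$ at $p=1$.

A *constraint* is a pair $(B,M)$ of disjoint sets with $B\neq\emptyset$. It stands for the equation $T_{B,M}w=0$. A *hypothesis* $\mathcal H$ is any set of constraints, so the conjunction of two hypotheses is their union. The elementary null $[s,M]$ is the hypothesis

$$\{(B,M):s\in B,\ B\cap M=\emptyset\}.$$

Let $K_{\mathcal H}(p)\subseteq W$ be the space of solutions of $\mathcal H$, and let $\mathcal N(\mathcal H)\subseteq\mathcal P$ be the set of laws that satisfy it.

Order the sets of indices by writing $B\prec C$ when the largest element of $B\triangle C$ belongs to $C$. This is a total order.

**Lemma 1:** $T_{B,M}w=w_B+\sum_{C\succ B}T_{B,M}w_C$.

**Proof:** Let $E_iw=I_i(p_iw)$. Then $\Gamma_M$ is the product of the $E_i$, $i\in M$, with the largest index acting first. Since $I_j$ commutes with $E_i$ for $i<j$, and $I_iE_i=E_i$,

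$$T_{B,M}=O_1O_2\cdots O_n,\qquad O_i=\begin{cases}1-I_i&i\in B,\\ E_i&i\in M,\\ I_i&\text{otherwise.}\end{cases}\tag{7}$$

If $i$ belongs to both or neither of $B$ and $C$, then $O_iw_C=w_C$. Hence $T_{B,M}w_B=w_B$. If $C\prec B$ and $k=\max(B\triangle C)$, then $O_n,\dots,O_{k+1}$ fix $w_C$ and $O_k$ annihilates it. ∎

Call $B$ *covered* by $\mathcal H$ if some $(B,M)$ belongs to $\mathcal H$, and *free* otherwise. The *free part* of $w$ is the sum of its free interactions. A *selection* $\mathcal S\subseteq\mathcal H$ keeps exactly one constraint for each covered set.

By Lemma 1, the equations of $\mathcal S$ can be solved for the covered interactions in decreasing order. Thus $K_{\mathcal S}(p)$ has exactly one element $Z_{\mathcal S}(p)v$ with any given free part $v$. The operator $Z_{\mathcal S}(p)$ is a polynomial in $p$, and $Z_{\mathcal S}(1)v=v$. For a free set $B$ and $v\in W_B$,

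$$Z_{\mathcal S}(p)v=v+(\text{interactions indexed by sets}\prec B).\tag{8}$$

**Definition:** $\mathcal H$ is *regular* if, for every $p\in\mathcal Q$, every possible free part is attained by an element of $K_{\mathcal H}(p)$.

Equivalently, $K_{\mathcal H}(p)=K_{\mathcal S}(p)$ for all $p$, for one selection and hence for every selection. For regular $\mathcal H$ we write $Z_{\mathcal H}$ for $Z_{\mathcal S}$.

Irregularity is a nonparametric form of the null paradox. In Sec. 1.1, the main effect $\beta_1$ of $L$ is free, but it is forced to vanish as soon as treatment affects $L$.

## 3 THE REPARAMETERIZATION

**Definition:** A *reparameterization* is a homeomorphism $\theta=(\theta_j)$ of $\mathcal P$ onto a finite product of Banach spaces. Unless all variables are finite, we also require that $\theta$ be Fréchet differentiable at the independence law, with invertible derivative. It *represents* $\mathcal H$ if $\mathcal N(\mathcal H)=\{\theta_j=0\text{ for all }j\in J\}$ for some $J$.

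**Theorem 1** *For hypotheses $\mathcal H_1,\dots,\mathcal H_r$, the following are equivalent. The indices $a$ and $b$ may be equal.*

*(i) One reparameterization represents all of $\mathcal H_1,\dots,\mathcal H_r$.*

*(ii) Each $\mathcal H_a\cup\mathcal H_b$ is represented by some reparameterization.*

*(iii) Each $\mathcal H_a\cup\mathcal H_b$ is regular.*

*If all variables are finite, these are also equivalent to*

*(iv) Each $\mathcal N(\mathcal H_a)\cap\mathcal N(\mathcal H_b)$ is a topological manifold,*

*and the map in (i) can be taken to be a real-analytic diffeomorphism onto a Euclidean space.*

Pairs do not suffice for general families of linear restrictions. Any two of three lines through the origin of a plane can serve as coordinate axes, but all three cannot.

Clearly (i) implies (ii), and for finite variables (ii) implies (iv). We prove that (iii) implies (i) in Secs. 3.1 and 3.2, and the remaining implications in Sec. 3.3.

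### 3.1 Reduction to Pairs

The next argument is an analogue of Buchberger's criterion for Gröbner bases.

**Lemma 2:** Under (iii), the union of any subfamily of $\mathcal H_1,\dots,\mathcal H_r$ is regular.

**Proof:** Let $\mathcal S$ be a selection from the union, and let $w\in K_{\mathcal S}(p)$. Suppose $w$ violates a constraint of the union. Choose such a constraint $(B,M)\in\mathcal H_a$ with $B$ as large as possible in the order $\prec$. Let the selected constraint for $B$ be $(B,M')\in\mathcal H_b$.

By (iii), there is a solution $w'$ of $\mathcal H_a\cup\mathcal H_b$ that agrees with $w$ in every interaction free for $\mathcal H_a\cup\mathcal H_b$. Now let $C\succeq B$ be covered by $\mathcal H_a\cup\mathcal H_b$. Then $w$ and $w'$ satisfy a common constraint for $C$. For $C\succ B$ this follows from the choice of $B$, and for $C=B$ the constraint is $(B,M')$.

Lemma 1 and downward induction give $w_C=w'_C$ for all $C\succeq B$. Hence $T_{B,M}w=T_{B,M}w'=0$, a contradiction. ∎

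### 3.2 The Construction

Assume (iii). For each set $B$, let $\mathcal H^B$ be the union of those $\mathcal H_a$ for which $B$ is free. This union, which may be empty, is regular by Lemma 2, and $B$ is free for it. For $\psi=\sum_B\psi_B\in W$, define

$$\Lambda(p)\psi=\sum_B Z_{\mathcal H^B}(p)\,\psi_B.\tag{9}$$

By (8), $\Lambda(p)$ differs from the identity by a strictly triangular operator. Hence it is invertible, and its inverse is also a polynomial in $p$. Moreover $\Lambda(1)$ is the identity. We claim that

$$\Lambda(p)\psi\in K_{\mathcal H_a}(p)\iff\psi_B=0\text{ for every }B\text{ covered by }\mathcal H_a.\tag{10}$$

If $B$ is free for $\mathcal H_a$, then $\mathcal H_a\subseteq\mathcal H^B$, so the term of (9) indexed by $B$ solves $\mathcal H_a$. This proves the implication from right to left.

For the converse, subtract those terms, so that only covered $\psi_B$ remain. If one of them is nonzero, let $B$ be the largest such set and take $(B,M)\in\mathcal H_a$. By (8) and Lemma 1, $T_{B,M}\Lambda(p)\psi=\psi_B\ne0$. This proves (10).

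It remains to make $f$ positive. Put

$$m(u)=\operatorname{ess\,sup}(-u),\qquad R(u)=\frac{u}{1+m(u)} .$$

The map $R$ is a homeomorphism of $W$ onto $\{w:m(w)<1\}$, with inverse $w/\{1-m(w)\}$. It multiplies each function by a positive number, so it respects every linear restriction. Set

$$f=1+R\{\Lambda(p)\psi\}.\tag{11}$$

Parameterize each $p_i$ in the same way as $1+R(u_i)$, where $u_i$ is a bounded function of $(x_i,pa_i)$ with $I_iu_i=0$.

The coordinates $\big(u_1,\dots,u_n,(\psi_B)_B\big)$ map $\mathcal P$ homeomorphically onto a product of Banach spaces. Since $R(u)=u+O(\|u\|^2)$, the derivative at the independence law is the identity. By (10), every $\mathcal H_a$ is represented.

For finite variables, replace $R^{-1}$ by the map $w\mapsto\beta(w)w$, where $\beta(w)=\int(1+w)^{-1}d\mu$ and the integral is over all variables. On the bounded set $\{m(w)<1\}$, the function $\beta$ is convex, takes its minimum 1 at zero, and tends to infinity at the boundary. The map is therefore a bijection onto $W$ that preserves rays. It is rational, with Jacobian determinant

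$$\beta^{\dim W-1}(\beta+w\cdot\nabla\beta)>0 .$$

Treating each $p_i$ likewise gives an analytic diffeomorphism. ∎

**Remark:** One may now choose any parametric model for $p$, and for each $\psi_B$ any parametric model containing zero. Formula (11) always defines a law. Each $\mathcal H_a$ holds exactly when its own parameters vanish, whatever the values of the rest. Since the construction works for each fixed $p$, it also applies when the treatment probabilities are known.

### 3.3 Failure of Every Reparameterization

**Lemma 3:** Suppose $\mathcal H$ is represented by a reparameterization that is differentiable at the independence law, with invertible derivative. Then $\mathcal H$ is regular.

**Proof:** Consider the initial velocities of curves in $\mathcal N(\mathcal H)$ that start at the independence law. The inverse of $\theta$ is differentiable at the image of that law, so these velocities form a linear space.

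This space contains $(q,0)$ for every direction $q$ in $\mathcal Q$, because $w=0$ satisfies every constraint. It contains $(0,v)$ for every free part $v$, because $v$ solves $\mathcal H$ at $p=1$. Hence it contains $(q,v)$.

Fix a selection $\mathcal S$ and a constraint $(B,M)\in\mathcal H$. The map

$$\rho(q,v)=T_{B,M}(1+q)\,Z_{\mathcal S}(1+q)\,v$$

is a continuous polynomial. Suppose it is nonzero, and let $\rho_d$ be its nonzero homogeneous part of lowest degree $d$.

Given $(q,v)$, take a curve $(1+q_t,w_t)$ in $\mathcal N(\mathcal H)$ with this initial velocity, and let $v_t$ be the free part of $w_t$. Then $w_t=Z_{\mathcal S}(1+q_t)v_t$, so

$$0=t^{-d}\rho(q_t,v_t)\longrightarrow\rho_d(q,v).$$

Thus $\rho_d$ vanishes identically, a contradiction. Therefore $K_{\mathcal S}(p)=K_{\mathcal H}(p)$ for all $p$. ∎

For finite variables, no derivative is needed.

**Lemma 4:** If all variables are finite and $\mathcal N(\mathcal H)$ is a topological manifold, then $\mathcal H$ is regular.

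We prove Lemma 4 in Appendix 1. This completes the proof of Theorem 1.

**Remark:** Missing arrows into $Y$ can be accommodated. Let $\mathcal H_0$ be the union of the nulls $[s,\emptyset]$ over the non-parents $s$ of $Y$. It is its own selection, so it is regular. The smaller model $\mathcal N(\mathcal H_0)$ has a reparameterization representing all the $\mathcal H_a$ if and only if each $\mathcal H_0\cup\mathcal H_a\cup\mathcal H_b$ is regular. For sufficiency, apply Sec. 3.2 to $\mathcal H_0$ and the $\mathcal H_0\cup\mathcal H_a$, and restrict the resulting coordinates. The proofs of necessity are unchanged.

## 4 A GENERAL G-NULL THEOREM

In this section $G$ is complete. For $i\notin B$, let

$$\mathcal C(B,i)=\{C:\ i\in C,\ C_{>i}=B_{>i}\}.$$

Every member of $\mathcal C(B,i)$ follows $B$ in the order $\prec$, so the following recursion terminates.

**Definition:** A constraint $(B,M)$ is *derivable* from a selection $\mathcal S$ if $\mathcal S$ contains a constraint $(B,M')$ and

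$$(C,M_{>i})\text{ is derivable for every }i\in M\triangle M'\text{ and every }C\in\mathcal C(B,i).\tag{12}$$

In particular, the members of $\mathcal S$ are derivable. Rule (12) allows $X_i$ to be switched between being held fixed and taking its natural course, once it has been shown not to affect the relevant contrast at any earlier history.

**Theorem 2** *Let $G$ be complete, and let $\mathcal S$ be any selection from $\mathcal H$. Then $\mathcal H$ is regular if and only if all its constraints are derivable from $\mathcal S$. In that case, a constraint holds throughout $\mathcal N(\mathcal H)$ if and only if it is derivable from $\mathcal S$.*

The rule does not mention the sample spaces. On the complete graph, the same families are therefore representable for binary and for continuous variables.

**Example:** Let $\mathcal S$ consist of $(\{1\},\{2\})$ and the four constraints $(C,\emptyset)$, $3\in C$, that make up (2). The remaining constraint of (3) is $(\{1,3\},\{2\})$, which is derived by taking $i=2$. Statement (4) is $(\{1\},\{2,3\})$, which is derived by taking $i=3$. The conjunction of (2)–(4) is thus regular. Comparing its selections shows that (2) and (3) are equivalent to (2) and (4), which is the G-null theorem. If (2) is dropped, $\{3\}$ is free and the derivation of (4) fails.

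**Proof of Theorem 2:** Small multiples of any $w\in W$ define laws in $\mathcal P$. It therefore suffices to show that $T_{B,M}$ vanishes on $K_{\mathcal S}(p)$ for every $p$ if and only if $(B,M)$ is derivable.

Let $(B,M')\in\mathcal S$, and let $O_i$ and $O_i'$ be the factors in (7) for $(B,M)$ and $(B,M')$. They differ only for $i\in M\triangle M'$, where $O_i-O_i'=\pm E_i(1-I_i)$. Telescoping gives

$$T_{B,M}-T_{B,M'}=\sum_{i\in M\triangle M'}\pm\,O'_1\cdots O'_{i-1}E_iD_i,\tag{13}$$

where

$$D_i=(1-I_i)O_{i+1}\cdots O_n=\sum_{C\in\mathcal C(B,i)}T_{C,M_{>i}}.\tag{14}$$

The last equality holds because the interaction projections in $x_1,\dots,x_{i-1}$ sum to the identity. By (13), (14) and downward induction on $B$, every derivable constraint holds on $K_{\mathcal S}(p)$.

For the converse, call $i\notin B$ *bad* for $(B,M)$ if some $(C,M_{>i})$ with $C\in\mathcal C(B,i)$ is not derivable. We prove two statements, for all constraints $(B,M)$ at once, by downward induction on $i$.

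$(a_i)$ If $i$ is bad, there are $p$ with $p_1=\dots=p_i=1$ and $w\in K_{\mathcal S}(p)$ such that $D_iw\neq0$.

$(b_i)$ If $(B,M')\in\mathcal S$ and $i$ is the largest bad index in $M\triangle M'$, there are $p$ with $p_1=\dots=p_{i-1}=1$ and $w\in K_{\mathcal S}(p)$ such that $T_{B,M}w\ne0$.

*Step 1: the statements $(b_j)$, $j>i$, imply $(a_i)$.* Let $C$ be the largest member of $\mathcal C(B,i)$ for which $(C,M_{>i})$ is not derivable. The terms of (14) take values in different interaction spaces, so it is enough to make $T_{C,M_{>i}}w$ nonzero.

If $C$ is free, take $p=1$ and $w=e_Ce_Y$. Otherwise $\mathcal S$ contains some $(C,M'')$, and $M_{>i}\triangle M''$ has a largest index $j$ that is bad for $(C,M_{>i})$. Since $i\in C$, we have $j\ne i$. If $j<i$, then $\mathcal C(C,j)$ consists of members of $\mathcal C(B,i)$ that follow $C$, and $(M_{>i})_{>j}=M_{>i}$. This contradicts the choice of $C$. So $j>i$, and $(b_j)$ supplies $p$ and $w$.

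*Step 2: $(a_i)$ implies $(b_i)$.* Take $p$ and $w$ from $(a_i)$, and put $g=D_iw$. Then $g\ne0$ and $I_ig=0$. Choose a bounded function $t(x_{i+1},\dots,x_n,y)$ such that

$$\bar g(x_1,\dots,x_i)=\int g\,t\ d\mu_{i+1}\cdots d\mu_n\,d\mu_Y$$

is nonzero. Put $e=\prod_{j\in B,\,j<i}e_j$ and $q=e\bar g$. Since $I_iq=0$ and $G$ is complete, we may replace $p_i$ by $1+\varepsilon q$ for small $\varepsilon$. Let $w_\varepsilon$ be the solution of $\mathcal S$ at this new $p$ with the same free part as $w$. Then $w_\varepsilon\to w$ as $\varepsilon\to0$.

Apply (13) to $w_\varepsilon$. The terms with index $j>i$ vanish because $j$ is not bad. Those with $j<i$ vanish because $E_j=I_j$. The operator $D_i$ does not involve $p_i$, so

$$\varepsilon^{-1}T_{B,M}w_\varepsilon\longrightarrow\pm\,O'_1\cdots O'_{i-1}I_i(qg).$$

Here $O_1'\cdots O_{i-1}'$ is an orthogonal projection that fixes $et$. The inner product of the limit with $et$ is therefore $\pm\int e^2\bar g^2\,d\mu\neq0$. This proves $(b_i)$.

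Finally, suppose $(B,M)$ is not derivable. If $B$ is free, the constraint fails at $p=1$ and $w=e_Be_Y$. If $B$ is covered, it fails by $(b_i)$ for some $i$. ∎

## 5 TOTAL AND DIRECT EFFECTS

### 5.1 A Graphical Criterion

We again allow arrows among the $X_i$ to be missing. Say that $[s,M]$ and $[s',M']$ *conflict* if

- neither $s$ nor $s'$ belongs to $M\cup M'$, and
- $G$ has an arrow from $M\cup\{s\}$ into $M'\setminus M$, or from $M'\cup\{s'\}$ into $M\setminus M'$.

**Theorem 3** *A family of elementary nulls is represented by one reparameterization if and only if no two of them conflict.*

**Proof:** Suppose there is no conflict. For each $B$, let $M(B)$ be the union of the sets $M$ over all nulls $[s,M]$ in the family that cover $B$. For $u\in W$, define

$$\psi_B=T_{B,M(B)}u.\tag{15}$$

By Lemma 1, the map $u\mapsto\psi$ has an inverse that is polynomial in $p$, and it is the identity at $p=1$. We use this inverse as $\Lambda(p)$ in (11). Only (10) needs checking.

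Fix $[s,M]$ in the family and put $g=(1-I_s)\Gamma_Mu$, so that the null reads $g=0$. Let $B$ be covered by $[s,M]$, and let $J=M(B)\setminus M$. Any two nulls covering $B$ meet the first condition for a conflict. Hence no arrow leads from $M\cup\{s\}$ into $J$. It follows that $\Gamma_{M(B)}=\Gamma_J\Gamma_M$ and that $I_s$ commutes with $\Gamma_J$. Therefore

$$\psi_B=T_{B,J}\,g .$$

If $g=0$, all these $\psi_B$ vanish. If $g\neq0$, the largest $B$ with $g_B\ne0$ is covered by $[s,M]$, and $\psi_B=g_B\neq0$ by Lemma 1. This proves (10).

Conversely, suppose two nulls conflict, say through an arrow $k\to i$ with $k\in M\cup\{s\}$ and $i\in M'\setminus M$. Both nulls cover $B=\{s,s'\}$. Put

$$C=B\cup\{i,k\}\ \text{ if }k\in M,\qquad C=(B\setminus\{s\})\cup\{i\}\ \text{ if }k=s .$$

Neither null covers $C$. Let $p_i=1+\varepsilon e_ie_k$, and let all other $p_j$ equal 1. If the union of the two nulls were regular, it would have solutions $w_\varepsilon\to e_Ce_Y$. By (6),

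$$0=\varepsilon^{-1}(T_{B,M'}-T_{B,M})w_\varepsilon=\Pi_B(e_ie_kw_\varepsilon)\longrightarrow\Pi_B(e_ie_ke_Ce_Y).$$

In either case the limit is a positive multiple of $e_Be_Y$, a contradiction. The union is thus irregular, and Theorem 1 applies. ∎

Up to the common scale factor in (11), the parameters (15) with $B\neq\emptyset$ are interactions of G-computation formulas.

### 5.2 Sequential Treatments

Let $\mathcal L$ index the covariates, the remaining variables being treatments. For a treatment $s$ and $0\le t\le s$, the null $[s,\mathcal L_{>t}]$ concerns the law of $Y$ under a non-dynamic regime, given the covariates through position $t$. It states that this law does not depend on dose $s$.

The direct-effect "g"-null hypothesis for a set $P$ of treatments is the conjunction of the nulls $[s,\mathcal L_{>s}]$, $s\in P$. Indeed, under these nulls one can replace the rules of a regime for $P$ by constants, starting with the last, without changing the law of $Y$. For the converse, alter one dose of a non-dynamic regime on an arbitrary set of covariate histories. Taking $P$ to be all treatments gives the "g"-null hypothesis. Taking $t=0$ instead gives the weaker hypotheses that compare only non-dynamic regimes.

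**Corollary 1:** One reparameterization represents the "g"-null hypothesis, the direct-effect "g"-null hypothesis for every set of treatments, and all their non-dynamic versions.

**Proof:** Consider $[s,\mathcal L_{>t}]$ and $[s',\mathcal L_{>t'}]$ with $t'\le t$. The first set of covariates is contained in the second. Every element of the difference precedes both $s$ and $\mathcal L_{>t}$, so there is no conflict. ∎

Thus a new parameterization is not needed for each choice of $P$. Matters are different if we vary which later variables are held fixed.

**Corollary 2:** Let $G$ be complete. If one reparameterization represents $[s,M]$ and $[s,M']$, then $M_{>s}=M'_{>s}$. The smallest number of reparameterizations that together represent all elementary nulls is $2^{n-1}$.

**Proof:** An index $i>s$ in $M\triangle M'$ gives a conflict through the arrow $s\to i$. In particular, the $2^{n-1}$ nulls $[1,M]$ conflict pairwise. For the upper bound, group the nulls by the value of $M\setminus\{1\}$. No group contains a conflict, since $X_1$ has no parents. ∎

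### 5.3 The Standard Parameterization

Call a reparameterization *standard* if each $\theta_j$ depends on a single factor of (1).

**Lemma 5:** Let $G$ be complete, and let $\mathcal H$ be a union of elementary nulls. A standard reparameterization represents $\mathcal H$ if and only if $\mathcal N(\mathcal H)$ is obtained by deleting arrows into $Y$.

**Proof:** Sufficiency follows from (15) with every $M(B)$ empty. For necessity, $\mathcal N(\mathcal H)$ is a product set containing all laws with $w=0$. So a solution $w$ at one $p$ is a solution at every $p$.

Take $[s,M]$ among the nulls of $\mathcal H$, and expand (6) with $p_i=1+q_i$. This gives

$$\Pi_B\Big(w\prod_{i\in J}q_i\Big)=0$$

for all $J\subseteq M$, all $B$ covered by $[s,M]$, and all directions $q_i$. Choosing each $q_i$ to depend on $x_i$ alone gives $w_{B\cup J}=0$, so $w$ is free of $x_s$. Multiplying one such $q_i$, with $i>s$, by $e_s$ then gives $w_{(B\setminus\{s\})\cup J}=0$ whenever $i\in J$. So $w$ is also free of $x_i$ for each $i\in M_{>s}$.

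Conversely, any $w$ that is free of these variables satisfies $[s,M]$. Hence $\mathcal H$ amounts to deleting the corresponding arrows. ∎

On the complete graph, conjunctions of elementary nulls therefore fall into three classes. Those that delete arrows are represented by a standard parameterization. The other regular ones need a nonstandard parameterization, and (11) supplies it. The irregular ones are represented by no reparameterization at all.

**Remark:** Our results concern representation. They do not protect a likelihood analysis against misspecification of the models chosen for $p$ or $\psi$. For incomplete graphs, Theorem 1 covers arbitrary hypotheses, but we have given a combinatorial criterion only for families of elementary nulls.

## Appendix 1: Proof of Lemma 4

We adapt the cohomological proof of the Borsuk–Ulam theorem. All coefficients are in $\mathbb Z/2$. We use two standard facts.

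- If $F$ is a closed subset of an $m$-manifold $N$, then $H_j(N,N\setminus F)\cong \bar H_c^{m-j}(F)$, the Alexander cohomology of $F$ with compact supports (Spanier, 1966, Sec. 6.9).
- A double covering $U\to V$ with characteristic class $\omega\in H^1(V)$ has an exact sequence $H^j(U)\to H^j(V)\to H^{j+1}(V)$, in which the second map is multiplication by $\omega$ (Milnor and Stasheff, 1974, Sec. 12).

The map $R$ of Sec. 3.2 shows that $\mathcal N(\mathcal H)$ is homeomorphic to

$$N=\{(p,w):p\in\mathcal Q,\ w\in K_{\mathcal H}(p)\}.$$

This space is contractible: first shrink $w$ to zero, then contract the convex set $\mathcal Q$.

Let $d=\dim\mathcal Q$ and $k=\min_p\dim K_{\mathcal H}(p)$. We have $k\geq1$, since $W_\emptyset\subseteq K_{\mathcal H}(p)$. The minimum is attained on an open subset of $\mathcal Q$, and over that subset $N$ is a vector bundle of rank $k$. The connected manifold $N$ therefore has dimension $d+k$.

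Let $F=\mathcal Q\times\{0\}$, a closed copy of $\mathbb R^d$, and let $U=N\setminus F$. For $j\ge k$, contractibility and the first fact give

$$H_j(U)\cong H_{j+1}(N,U)\cong\bar H_c^{\,d+k-j-1}(\mathbb R^d)=0 .$$

Hence $H^j(U)=0$ for $j\geq k$.

The involution $(p,w)\mapsto(p,-w)$ has no fixed point in $U$. Its quotient $V$ is a manifold of dimension $d+k$, doubly covered by $U$. By the second fact, multiplication by $\omega$ is injective on $H^j(V)$ for every $j\geq k$.

Suppose that $\dim K_{\mathcal H}(p)>k$ for some $p$. A $k$-sphere centered at zero in this space projects to a copy of $\mathbb{RP}^k$ in $V$, on which $\omega$ restricts to the generator. So $\omega^k\ne0$, and by injectivity $\omega^j\neq0$ for all $j\geq k$. This is impossible, because $H^j(V)=0$ for $j>d+k$.

Thus $\dim K_{\mathcal H}(p)$ does not depend on $p$. For a selection $\mathcal S$, the spaces $K_{\mathcal S}(p)\supseteq K_{\mathcal H}(p)$ also have constant dimension, and the two coincide at $p=1$. They therefore coincide for every $p$, and $\mathcal H$ is regular. ∎
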